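# Switch-and-Restart Algorithms for Objective Selection and their Runtime Analysis in Terms of the Fastest Runs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An optimizer can be run on any of $K\ge2$ objectives. Only one instance of it is kept in memory, and every switch restarts it. Buzdalov's switch-and-restart algorithm finds a target optimum in expected time at most $4K\min_O T_O$, where $T_O$ is the expected time needed with objective $O$. In this paper, $T_O$ is replaced by the mean $T_O^{(p)}$ of the fastest fraction $p$ of the runs, with $p$ chosen in advance. The best factor in front of $\min_O T_O^{(p)}$ is studied among all strategies that observe only whether a run has succeeded.**

**For deterministic strategies, this factor is determined for all $K\ge2$ and $0<p\le1$. Among randomized strategies, randomized exponential restarts are optimal if and only if $p\ge p_K$, for an explicit threshold $p_K\sim6/K$. Below the threshold, their factor is within an additive constant of the optimum. Against the average of the $m<K$ smallest values of $T_O^{(p)}$, with $m$ also chosen in advance, their factor is below $4K/(mp)$ and is asymptotically optimal as $K\to\infty$ for fixed $m$ and $p$. The case $m=p=1$ was known from search on rays.**

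## I. Introduction

An optimum of a target objective can sometimes be reached faster by optimizing a different objective, but it is rarely known in advance which one. The algorithm SaRA of Buzdalov [1] tries all $K$ objectives in turn with doubling budgets. It uses a single instance of the optimizer and has expected running time at most $4K\min_OT_O$.

This bound says nothing if every objective traps the optimizer with some small probability, because then every $T_O$ is infinite. In the conclusion of [1] it is suggested that expectations could be replaced by running times that hold with high probability. The bound also gains nothing when several objectives are helpful.

Both points are addressed here. Let $T_O^{(p)}$ be the mean running time of the fastest fraction $p$ of the runs with objective $O$. It is at most $T_O$, and at most any time within which a run succeeds with probability $p$. Put $q=1-p$. In the model of Section III, the following is proved.

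1. A deterministic algorithm has expected running time at most $D(K,p)\min_OT_O^{(p)}$, where
$$D(K,p)=1+\min_{r>1,\;qr^K<1}\frac{p\,r^K}{(r-1)(1-qr^K)}.\tag{1}$$
For every $K\ge2$ and $0<p\le1$, no deterministic strategy has a smaller factor. In particular, the bound of [1] stays true when the slowest fifth of the runs is ignored.
2. A randomized version of the algorithm is optimal among all randomized strategies exactly when $p\ge p_K$, where $p_K\sim6/K$.
3. Against the average of the $m<K$ smallest values of $T_O^{(p)}$, the randomized version has a factor below $4K/(mp)$. For fixed $m$ and $p$, its factor is asymptotically optimal in $K$.

The algorithms are classical exponential schedules whose base is tuned to $K$, $m$ and $p$. The main work lies in the lower bounds. When runs can fail, it may be useful to return to a short budget, so budgets cannot be assumed to increase. Below $p_K$, such returns do improve on the randomized algorithm.

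Section II reviews earlier results. Section III defines general strategies and identifies their worst instances. Section IV analyzes exponential restarts and proves deterministic optimality. Section V gives the lower bounds for randomized strategies, and Section VI lists what remains open.

## II. Related Work

### A. Exponential Restarts

Jansen [2] analyzed additive and multiplicative restarts of evolutionary algorithms. In [1], multiplicative restarts are applied to objective selection. The factor $4K$ is shown there to be asymptotically tight for SaRA, but other schedules are not excluded.

### B. Search on Rays

Suppose one objective succeeds at a fixed unknown time and the others never do. The problem is then search on $K$ rays with free returns, and a ratio $1+2c$ for ordinary ray search becomes $1+c$.

The results of Gal [3] and of Baeza-Yates, Culberson and Rawlins [4] give the optimal deterministic factor $1+K^K/(K-1)^{K-1}\sim eK$. Kao, Reif and Tate [5] use a random order and a random offset, which gives about $1.544K$ for large $K$. This is optimal by Kao, Ma, Sipser and Yin [6]; see also [7]. The constants below are therefore not new for $m=p=1$. Reliable search with several targets is studied in [8].

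The schedules in Fig. 1 come from [3]–[5]. Weighting a target at distance $t$ by about $t^{-2}$, as in Lemma 2, is standard in this literature. Potential functions are used for ray search lower bounds by Kupavskii and Welzl [9].

### C. Restarts and Quantiles

Let $Q(p)$ be the $p$-quantile of the running time of one algorithm. Luby, Sinclair and Zuckerman [10] match $\inf_pQ(p)/p$ up to a logarithmic factor and show that this factor is necessary. This is the reason for fixing $p$ in advance here.

For fixed $p$, Scaman [11, Theorem 2] gives an exponential schedule with expected time at most $4Q(p)/p$. Suppose $m$ objectives each succeed within time $t$ with probability $p$. Applying that theorem with a random objective in each run gives the bound $4Kt/(mp)$. This is the closest earlier upper bound. It already has the right order of magnitude, and the present paper concerns the optimal factor, with the quantile replaced by a mean that is no larger.

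### D. Unreliable Search

Angelopoulos [12] studies search on $K$ rays where each pass detects the target with probability $p$, and places the optimal ratio between $K/(2p)$ and $1+8K/p^2$. The deterministic calculation in Theorem 2 is essentially the one made there. Bonato, Georgiou, MacRury and Prałat [13] show that monotone trajectories are not optimal on a half-line. In both papers the searcher can turn around and test a point again cheaply, which a restarted optimizer cannot do.

## III. General Switch-and-Restart Strategies

Throughout, $K\ge2$, $1\le m<K$, $0<p\le1$, $q=1-p$ and $0^0=1$.

Let $X_O\in\{1,2,\dots,\infty\}$ be the number of iterations that a fresh run with objective $O$ needs to find a target optimum. Different runs are independent. An *instance* consists of the $K$ distributions of the $X_O$, which are unknown.

A *schedule* is an infinite sequence of runs $(O_n,\tau_n)$, $n\ge0$. Run $n$ restarts the optimizer and optimizes $O_n$ for at most $\tau_n$ iterations, where the *cutoff* $\tau_n$ is a positive integer. Execution stops when a target optimum is found. A failed run reveals only that it failed. A deterministic *strategy* is therefore a schedule, and a randomized one is a distribution over schedules. The expected total number of iterations is denoted by $T$.

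Let $Q_O(u)=\min\{t:\Pr(X_O\le t)\ge u\}$, and define
$$T_O^{(p)}=\frac1p\int_0^pQ_O(u)\,du .$$
Then $T_O^{(1)}=T_O$ and $T_O^{(p)}\le\min(T_O,Q_O(p))$. Let $B_{m,p}$ be the average of the $m$ smallest values of $T_O^{(p)}$. A strategy *has factor $C$ for $(m,p)$* if $T\le C\,B_{m,p}$ on every instance. The main theorem of [1] gives factor $4K$ for $(1,1)$.

### A. Runtime Analysis on Threshold Instances

Let $S$ be a set of $m$ objectives and $t$ a positive integer. In the *threshold instance* $(S,t)$, a run with an objective from $S$ needs exactly $t$ iterations with probability $p$ and never succeeds otherwise. The other objectives never succeed. Here $B_{m,p}=t$.

**Theorem 1.** *Suppose that $m=1$, or that the distribution of the schedule is invariant under renaming the objectives. If $T\le Ct$ on all threshold instances, then the strategy has factor $C$ for $(m,p)$.*

*Proof:* Take an instance with $B_{m,p}<\infty$, and let $S$ consist of the $m$ objectives that define $B_{m,p}$. Put $Y_O=Q_O(pV)$, with $V$ uniform on $(0,1)$. Let $Y$ be the uniform mixture of the $Y_O$ over $O\in S$, so that $\mathbb EY=B_{m,p}$.

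A run $n$ with objective $O\in S$ can be generated from a copy $Y_n$ of $Y_O$ and an independent coin that shows heads with probability $p$. On heads, the run needs $Y_n$ iterations. Make all runs with tails fail, as well as all runs with objectives outside $S$. This cannot decrease $T$.

Condition on the cutoffs, on the set of runs that use objectives from $S$, and on the coins. By the assumption, each $Y_n$ is then distributed as $Y$. The event that the first $s$ iterations all fail has the form $\bigcap_{n\in I}\{Y_n>u_n\}$, where the finite set $I$ and the numbers $u_n$ are fixed by the conditioning. Its probability is at most $\Pr(Y>\max_{n\in I}u_n)$, with an empty maximum read as zero.

The latter is the probability of the same event when all $Y_n$ are replaced by one common copy of $Y$. After this replacement, and given $Y=t$, the instance is $(S,t)$. Summing over $s$ gives $T\le C\,\mathbb EY$. ■

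For example, SaRA with doubling budgets spends less than $4Kt\,2^{G-1}$ iterations on $(\{O\},t)$, where $\Pr(G=k)=pq^{k-1}$. So for $p>1/2$ it satisfies $T\le\frac{4Kp}{2p-1}\min_OT_O^{(p)}$, which confirms the suggestion of [1].

### B. Lists of Start Times

All lower bounds use the following construction. Fix a schedule and a large integer $L$. Run $n$ starts at iteration $s_n=1+\sum_{i<n}\tau_i$. Call it *early* if $s_n<L$, and put $\hat\tau_n=\min(\tau_n,L)$. By telescoping,
$$\sum_{n\text{ early}}\ln\left(1+\hat\tau_n/s_n\right)\le\ln(2L).\tag{2}$$

Consider either all runs or the runs with one objective. Their *list at level $t$* is a sequence $z_1\le z_2\le\cdots$. It consists of the start times of those early runs that have $\hat\tau_n\ge t$, followed by infinitely many copies of $L$.

For $t\le L$, the entry $z_k$ is at most the start time of the $k$-th of these runs with cutoff at least $t$. At level $L+1$, all entries equal $L$. One passes from level $t$ to level $t+1$ by deleting the early runs with $\hat\tau_n=t$, one at a time. A deletion decreases no $z_k$.

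## IV. Exponential Restart Strategy

The algorithm is shown in Fig. 1. Unlike SaRA, it increases the cutoff after every run.

```
1: function ExponentialRestarts(K, r)
2:     deterministic version: ord ← (1, ..., K); U ← 0
3:     randomized version:    ord ← a uniformly random order
4:                            U ← uniform on [0, 1)
5:     for n ← 0, 1, 2, ... do
6:         restart the optimizer with objective ord[n mod K]
7:         run it for at most floor(r^(n+U)) iterations,
8:             returning as soon as a target optimum is found
9:     end for
10: end function
```
Fig. 1. Exponential restarts with base $r>1$

### A. Upper Bound

Suppose the objectives are tried cyclically in a uniformly random order. Each try of one of $m$ given objectives succeeds independently with probability $p$, and all other tries fail. Let $N\ge1$ be the index of the first success, and put $\pi_k=\Pr(N=k)$.

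**Theorem 2.** *The deterministic version has factor $1+\frac{pr^K}{(r-1)(1-qr^K)}$ for $(1,p)$, provided that $qr^K<1$. The randomized version has factor $1+\mathbb E[r^{N-1}]/\ln r$ for $(m,p)$.*

*Proof:* By Theorem 1, it suffices to consider $(S,t)$. Let $n_0$ be the first index with $r^{n_0+U}\ge t$. If run $n_0+N'-1$ is the first to succeed, the number of iterations is at most
$$t+\frac{r^{n_0+U}\,r^{N'-1}}{r-1}.$$

In the deterministic version, $r^{n_0}\le rt$ and $N'\le KG$, where $\Pr(G=k)=pq^{k-1}$. The first claim follows from $\mathbb E\,r^{KG}=pr^K/(1-qr^K)$.

In the randomized version, $n_0+U-\log_rt$ is uniform on $[0,1)$, so $\mathbb E\,r^{n_0+U}=t(r-1)/\ln r$. Given $U$, the variable $N'$ is distributed as $N$. This gives the second claim. ■

The best deterministic factor from Theorem 2 is $D(K,p)$ of (1). The best randomized one is denoted by
$$R(K,m,p)=1+\min_{r>1}\frac{\mathbb E[r^{N-1}]}{\ln r}.\tag{3}$$

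### B. Lower Bound

The function
$$\varphi(x)=\frac1{1-e^{-x}}-\frac1x$$
is used several times. The expression $x^2\varphi'(x)=1-(x/2)^2/\sinh^2(x/2)$ is positive and increasing for $x>0$. So $\varphi$ increases from $1/2$ to $1$, and $\varphi(x)=1/2+x/12+o(x)$ near zero.

In this subsection, $r$ is the minimizer in (1) and $A=D(K,p)-1>1$. The logarithmic derivative vanishes at $r$, which gives
$$1-qr^K=K(r-1)/r.\tag{4}$$
Put
$$\rho=qr^K,\qquad b=qr^{2K},\qquad\kappa=Kr^{K-1},\qquad\ell=(K-1)\ln r.$$
Then $\rho^2=qb$, and (4) gives $b=r^K-\kappa(r-1)$ and $\kappa=A(1-\rho)^2/p$. The polynomial
$$\Lambda(z)=Kz(1+z)^{K-1}-(1+z)^K+1=\sum_{i\ge2}(i-1)\binom Kiz^i$$
satisfies $\Lambda(r-1)=1-b$, so $b<1$. Moreover,
$$\ell\le1-\rho\qquad\text{and}\qquad b\le\rho^{\ell/2}.\tag{5}$$

For the first inequality, (4) implies $r\le K/(K-1)$, so $\ell\le(K-1)(r-1)\le K(r-1)/r$. The second is trivial for $q=0$. Otherwise put $\eta=\ln r$ and $\xi=\ln(1/\rho)$. Equation (4) reads $1-e^{-\xi}=K(1-e^{-\eta})$, so $\eta\le\xi$ and
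$$\frac1\eta-\frac K\xi=K\varphi(\xi)-\varphi(\eta)\ge\frac{K-1}2.$$
Multiplying by $\eta\xi$ gives $\ln(1/b)=\xi-K\eta\ge\ell\xi/2$.

The next lemma limits what one run can contribute, wherever it stands in a list. It is what allows the cutoffs to come in any order.

**Lemma 1.** *Let $y_1,y_2,\dots$ be a bounded positive sequence with $\sum_kpq^{k-1}/y_k\le A$, and let $H=\sum_kb^{k-1}y_k$. Insert a number $y>0$ after the first $n\ge0$ terms, and let $H^+$ be the value of $H$ for the new sequence. Then $H^+\le(1+y)^KH$.*

*Proof:* Define $w\in[0,1]$ by $wH=\sum_{k>n}b^{k-1}y_k$. Then $H^+=H+b^ny-(1-b)wH$, so the claim is
$$b^ny/H\le(1+y)^K-1+(1-b)w.$$

Put $z=\sqrt w\,(r-1)$. Then $\Lambda(z)\le w(1-b)$ and $1+z\ge r^{\sqrt w}$. The tangent at $z$ gives $(1+y)^K-1\ge K(1+z)^{K-1}y-\Lambda(z)$. So the right side of the claim is at least $\kappa e^{-\ell(1-\sqrt w)}y$, and it remains to prove
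$$\kappa H\ge b^ne^{\ell(1-\sqrt w)}.\tag{6}$$

By the Cauchy–Schwarz inequality, $HA\ge p/(1-\rho)^2$, that is, $\kappa H\ge1$. This settles $n=0$, where $w=1$. If $n\ge1$ and $q=0$, then (6) is trivial.

In the remaining case, $0<w<1$. Put $a=\rho^n$. Apply Cauchy–Schwarz separately to the terms $k\le n$ and $k>n$. This gives $A\ge\frac p{(1-\rho)^2}\left(\frac{(1-a)^2}{(1-w)H}+\frac{a^2}{wH}\right)$, or
$$\kappa H\ge1+\chi,\qquad\chi=\frac{(a-w)^2}{w(1-w)}.$$
By (5), the right side of (6) is at most $e^x$, where $x=\ell(1-\sqrt w+\ln\sqrt a)$. One may assume $x>0$.

Put $u=1-\sqrt a$ and $d=\sqrt a-\sqrt w$. Since $\ln(1-u)\le-u-u^2/2$ and $\ell\le1-a$,
$$0<x\le(1-a)(d-u^2/2).$$
In particular, $d>0$. Using $d\le\sqrt a$ and $1-a\le2u$, one obtains
$$x\le(1-a)\sqrt a<0.385,\qquad x\le2ud,\qquad x\le2ud-u^3\le d^2/u.$$
On the other hand, $a-w\ge2d\sqrt w$ and $1-w\le\min(1,2(u+d))$, so
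$$\chi\ge4d^2\qquad\text{and}\qquad\chi\ge2d^2/(u+d).$$

If $d\ge0.62u$, then $x/\chi\le u/(2d)\le0.81$. Otherwise $x/\chi\le(1+d/u)/2\le0.81$. By convexity, $e^x\le1+1.23x$ on $[0,0.385]$. As $1.23\cdot0.81<1$, it follows that $e^x\le1+\chi$, which proves (6). ■

**Theorem 3.** *For all $K\ge2$ and $0<p\le1$, every deterministic strategy with factor $C$ for $(1,p)$ has $C\ge D(K,p)$.*

*Proof:* Suppose that $C<1+A$. Increasing $C$ if necessary, assume $C\ge2$.

Fix an objective $O$. On the instance $(\{O\},t)$, the $k$-th run with objective $O$ and cutoff at least $t$ is the first to succeed with probability $pq^{k-1}$. So the list of $O$ at level $t\le L$ satisfies
$$\sum_kpq^{k-1}z_k\le(C-1)t+1.$$
At level $L+1$, this holds because $C\ge2$. Choose $\theta<1$ and $t_0$, independent of $L$, such that $(C-1)(t+1)+1\le\theta At$ for all $t\ge t_0$.

Give the list the potential $\Psi=\sum_kb^{k-1}/z_k$. Delete a run with start time $s$ and $\hat\tau_n=t\ge t_0$. The resulting list $(z_k)$ is entrywise at most the list at level $t+1$. So Lemma 1 applies with $y_k=\theta t/z_k$ and $y=\theta t/s$, and the deletion divides $\Psi$ by at most $(1+\theta t/s)^K$.

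At level $t_0$, the potential is at least a positive constant independent of $L$, since some run with $O$ has cutoff at least $t_0$. At level $L+1$, it equals $1/((1-b)L)$. Take logarithms and average over the $K$ objectives:
$$\ln L-\mathrm{const}\le\sum_{n\text{ early}}\ln(1+\theta\hat\tau_n/s_n).\tag{7}$$

Every run satisfies $\tau_n\le Cs_n$. Indeed, on $(\{O'\},s_n)$ with $O'\ne O_n$, the runs $0,\dots,n$ all fail. The function $\ln(1+\theta y)/\ln(1+y)$ extends continuously to $[0,C]$ and has a maximum $\theta'<1$ there. By (2), the right side of (7) is at most $\theta'\ln(2L)$. This is a contradiction for large $L$. ■

### C. Optimal Exponent Base

The optimal deterministic base is the unique root $r>1$ of (4), and
$$D(K,p)=1+\frac{p\,r^{K+1}}{K(r-1)^2}.$$

Simple bases already give useful bounds. If $\ln r\le0.3$, then $1/(r-1)=1/\ln r-1+\varphi(\ln r)\le1/\ln r-0.47$. The choice $r=e^{0.6/K}$ gives
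$$D(K,4/5)\le1+2.294\,(K/0.6-0.47)<3.83K.$$
So the bound of [1] holds with $T_O$ replaced by the mean of the fastest four fifths of the runs.

For the randomized version, put $\delta=mp/K$. Maclaurin's inequality gives $\Pr(N>i)\le(1-\delta)^i$ for $i\le K$. This extends to all $i$, because $\Pr(N>K+i)=\Pr(N>K)\Pr(N>i)$. For $r=(1-\delta)^{-1/2}$, it follows that $\mathbb E[r^{N-1}]\le1+\sqrt{1-\delta}\le2-\delta/2$, while $\ln r\ge\delta/(2-\delta)$. Hence
$$R(K,m,p)\le\frac4\delta-2+\frac\delta2<\frac{4K}{mp}.$$

## V. The Impact of Randomization

Let $C^*(K,m,p)$ be the infimum of the factors of all randomized strategies for $(m,p)$. By Theorem 2, $C^*\le R$.

### A. General Lower Bound

The following lemma reduces a lower bound for all strategies to an inequality in one variable.

**Lemma 2.** *Let $\lambda>0$, and let $\psi\ge0$ be a continuous function on $(0,\infty)$ such that*
$$J(s):=\int_s^\infty\psi(v)\frac{dv}v\le\lambda\ln(1+1/s)\qquad\text{for all }s>0.\tag{8}$$
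*Put $c_k=\inf_{v>0}(\psi(v)+\pi_kv)$. Then $C^*(K,m,p)\ge1+\sum_kc_k-\lambda$.*

*Proof:* Only the inequalities $0\le c_k\le\psi(v)+\pi_kv$ are used. So one may set all but finitely many $c_k$ to zero and take a supremum afterwards.

Consider a strategy with factor $C$. For the list of all runs of a schedule, put
$$F=\sum_k\pi_kz_k,\qquad\Phi=\sum_kc_k\ln z_k,$$
and write $F(t)$ and $\Phi(t)$ for their values at level $t$.

Choose $S$ uniformly at random. Suppose $n_O$ of the first $k$ runs with cutoff at least $t$ use objective $O$. On $(S,t)$, these runs all fail with probability $\mathbb E_S\prod_{O\in S}q^{n_O}$. If $n_O\ge n_{O'}+2$, moving one run from $O$ to $O'$ preserves $q^{n_O}q^{n_{O'}}$ and does not increase $q^{n_O}+q^{n_{O'}}$. So it does not increase the failure probability. That probability is therefore smallest for balanced counts, where it equals $\Pr(N>k)$.

It follows that the expected time of the schedule is at least $t-1+F(t)$. Averaging over schedules gives
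$$\mathbb EF(t)\le(C-1)t+1\qquad(t\le L).\tag{9}$$

Now delete a run with $\hat\tau_n=t$ and start time $s=z_j$. This replaces $z_k$ by $z_{k+1}$ for all $k\ge j$, so the changes of $\Phi$ and $F$ satisfy
$$\Delta\Phi-\frac{\Delta F}t=\sum_{k\ge j}\int_{z_k}^{z_{k+1}}\left(c_k-\frac{\pi_kv}t\right)\frac{dv}v\le J(s/t)\le\lambda\ln(1+t/s).$$
Add these inequalities over all deletions. Using (2), summation by parts and $F(L+1)=L$,
$$\ln L\sum_kc_k-\Phi(1)\le\lambda\ln(2L)+1+\sum_{t=2}^L\frac{F(t)}{t(t-1)}.$$

By (9), the expectation of the last sum is at most $(C-1)\ln L+\mathrm{const}$. The quantity $\Phi(1)/\ln L$ lies in $[0,\sum_kc_k]$ and tends to zero for each schedule as $L\to\infty$. Take expectations, divide by $\ln L$ and apply dominated convergence. The result is $\sum_kc_k\le\lambda+C-1$. ■

### B. One Helpful Objective

For $m=1$, one has $\pi_{jK+i}=pq^j/K$ for $1\le i\le K$. With $\alpha=r^K=e^h$,
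$$\frac{\mathbb E[r^{N-1}]}{\ln r}=\frac{p(\alpha-1)}{h(r-1)(1-q\alpha)}.\tag{10}$$

Define $\Theta(h)=2\varphi(h)-1-\varphi(h/K)/K$. This function is increasing, because
$$h^2\Theta'(h)=2h^2\varphi'(h)-(h/K)^2\varphi'(h/K)>0.$$
Its limits at $0$ and $\infty$ are $-1/(2K)$ and $1-1/K$. Let $h_K$ be its root, and put
$$p_K=1-e^{-2h_K}.$$
The expansion of $\varphi$ at zero gives $Kh_K\to3$, so $p_K\sim6/K$. For example, $p_2\approx0.974$ and $p_{10}\approx0.453$.

**Theorem 4.** *Let $K\ge2$. If $p\ge p_K$, then $C^*(K,1,p)=R(K,1,p)$. If $p<p_K$, then*
$$R(K,1,p)-c_0\le C^*(K,1,p)<R(K,1,p),$$
*where $c_0$ is a constant independent of $K$ and $p$.*

*Proof:* Let $r$ be the optimal base and $\alpha=r^K$. The logarithm of (10) is strictly convex in $h$, as its left side shows. For $q>0$, its derivative at $h=\frac12\ln(1/q)$ equals $\Theta(h)$. Therefore $p\ge p_K$ holds if and only if $q\alpha^2\le1$. This equivalence is trivial for $q=0$.

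*Optimality when $q\alpha^2\le1$.* Put $a_k=\pi_kr^{k-1}$ and $M=\sum_ka_k$. Optimality of $r$ gives $\sum_k(k-1)a_k=M/\ln r$.

Put $\sigma=1/(r-1)$ and $v_k=\sigma r^{k-1}$. Let $\omega$ equal $\pi_k$ on $[v_k,v_{k+1})$ and $\pi_1$ on $(0,v_1)$. Define
$$\psi(v)=\int_v^\infty\omega(u)\,du,\qquad\lambda=(1+\sigma)M.$$
Since $\omega$ is nonincreasing, the infimum defining $c_k$ is attained on all of $[v_k,v_{k+1}]$. So $c_k=\sum_{i\ge k}a_i+\sigma a_k$, and
$$\sum_kc_k=M/\ln r+\lambda.$$
Lemma 2 therefore gives the claim once it is shown that $W(s)=\lambda\ln(1+1/s)-J(s)$ is nonnegative.

Integrating $\psi(v)=c_k-\pi_kv$ over each $[v_k,v_{k+1}]$ gives $J(\sigma)=\ln r\sum_kc_k-M=\lambda\ln r$. So $W(\sigma)=0$. For $s\ge\sigma$, one has $\omega(\alpha s)=q\omega(s)$, and hence $J(\alpha s)=q\alpha J(s)\le J(s)/\alpha$. By strict concavity of the logarithm,
$$W(\alpha s)>W(s)/\alpha\qquad(s\ge\sigma).$$
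Thus $W(\alpha\sigma)>0$, and it suffices to prove $W\ge0$ on $(0,\alpha\sigma]$.

On this interval $\psi$ is affine and decreasing. So $s(1+s)W'(s)=(1+s)\psi(s)-\lambda$ is a concave quadratic. It vanishes at $\sigma$, and it is positive somewhere in $(\sigma,\alpha\sigma)$ because $W(\alpha\sigma)>W(\sigma)$. Hence $W$ decreases on $(0,\sigma]$, then increases, and then possibly decreases to the positive value $W(\alpha\sigma)$. So $W\ge0$.

*A better strategy when $q\alpha^2>1$.* Write $R=R(K,1,p)$ and fix an integer $j\ge1$. After each run $n$ of the randomized version, insert an extra run with the same objective and cutoff $\lfloor\alpha^{-j}r^{n+U}\rfloor$, unless this is zero. At most $\beta_n=(1+\alpha^{-j})r^{n+U}/(r-1)$ iterations precede the original run $n$.

On $(\{O\},t)$, let $n^*$ be the first original run that would succeed. The time is at most $t+\beta_{n^*}$. As in Theorem 2, this bound has expectation $t(R+(R-1)\alpha^{-j})$.

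Let $n_1$ be the first original run with objective $O$ and cutoff at least $t$. With probability $pq^{j+1}$, the original runs $n_1,n_1+K,\dots,n_1+jK$ fail and the extra run after the last of them succeeds. In that case, the bound $t+\beta_{n^*}$ can be lowered by at least
$$\beta_{n_1+(j+1)K}-\beta_{n_1+jK+1}\ge t\,\alpha^j\frac{\alpha-r}{r-1}.$$
By Theorem 1, the new strategy has factor
$$R+\alpha^{-j}\left(R-1-pq\,\frac{\alpha-r}{r-1}\,(q\alpha^2)^j\right).$$
Since $\alpha>r$, this is less than $R$ for large $j$.

*The size of the gain.* Let $p<p_K$ and $h=\frac12\ln(1/q)$. The function $\psi(v)=\lambda/(1+v)$ satisfies (8) with equality and has $c_k\ge2\sqrt{\lambda\pi_k}-\pi_k$. With $\lambda=(\sum_k\sqrt{\pi_k})^2$, Lemma 2 gives
$$C^*\ge\lambda=K\coth(h/2)\ge2K/h.$$
Substituting this $h$ into (10) gives $R\le1+2K\sinh(h)/h^2$. Since $Kh<Kh_K$ is bounded by an absolute constant, so is the difference $1+2Kh\,(\sinh h-h)/h^3$ between the two bounds. ■

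### C. Several Helpful Objectives

Let $Z$ be a random variable with
$$\Pr(Z>j+z)=q^{mj}(1-pz)^m\qquad(j=0,1,\dots;\ 0\le z<1).$$
Its density $f(j+z)=mp\,q^{mj}(1-pz)^{m-1}$ is nonincreasing. Define
$$\gamma(m,p)=\min_{h>0}\frac{\mathbb E\,e^{hZ}}h.$$

**Theorem 5.** *For fixed $m\ge1$ and $0<p\le1$,*
$$\lim_{K\to\infty}\frac{C^*(K,m,p)}K=\lim_{K\to\infty}\frac{R(K,m,p)}K=\gamma(m,p).$$

*Proof:* For $q^me^h<1$, the derivative of $\mathbb E\,e^{hZ}/h$ has the sign of
$$\mathbb E[e^{hZ}(hZ-1)]=-1+\int_0^\infty h^2ze^{hz}\Pr(Z>z)\,dz.$$
This expression increases in $h$, starting from $-1$. If $q=0$, it tends to infinity. If $q>0$, it is nonnegative at $h=\frac m2\ln(1/q)$, because $\Pr(Z>z)\ge q^{mz}$. So the minimizer $h$ satisfies $q^me^{2h}\le1$. Fix this $h$, and put $M=\mathbb E\,e^{hZ}$ and $\gamma=M/h$.

*Upper bound.* For $1\le i\le K$, one has $K\pi_{jK+i}=mp\,q^{mj}\,\mathbb E\,q^\nu$. Here $\nu$ counts how many elements of a random $(m-1)$-subset of $K-1$ positions lie among the first $i-1$. Hence, for non-integer $z>0$,
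$$K\pi_{\lceil Kz\rceil}\to f(z),\qquad K\pi_{\lceil Kz\rceil}\le mp\,q^{m\lfloor z\rfloor}.\tag{11}$$
For $r=e^{h/K}$, dominated convergence gives $\mathbb E[r^{N-1}]\to M$. So $\limsup R/K\le\gamma$.

*An auxiliary inequality.* The density $g(z)=f(z)e^{hz}/M$ has mean $1/h$. Put
$$\Gamma(z)=\int_z^\infty g,\qquad W(z)=\frac{e^{-hz}}h-\int_z^\infty\Gamma .$$
It is claimed that $W\ge0$ on $[0,\infty)$. One has $W(0)=W'(0)=0$. Also $\Gamma(z+1)=q^me^h\Gamma(z)\le e^{-h}\Gamma(z)$, which gives $W'(1)\le0$ and $W(z+1)\ge e^{-h}W(z)$. So $W(1)\ge0$, and it suffices to consider $[0,1]$.

The function $g(z)e^{hz}$ is log-concave on $(0,1)$. So the part of $(0,1)$ where $W''(z)=he^{-hz}-g(z)$ is negative is an interval, possibly empty. If it is empty, then $W'=0$ on $[0,1]$. Otherwise $W'\ge0$ before the interval, $W'$ decreases on it, and $W'\le0$ after it. In both cases $W\ge\min(W(0),W(1))=0$, as claimed. The behavior of $W$ at zero now also gives $g(0)\le h$.

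*Lower bound.* Let $\omega(e^{hz}/h)=f(z)$ for $z\ge0$, and let $\omega=f(0)$ on $(0,1/h)$. Put $\psi(v)=\int_v^\infty\omega$, and define $J$ as in (8). Then $\psi(e^{hz}/h)=M\Gamma(z)$, and the inequality $W\ge0$ says that $J(s)\le\gamma/s$ for $s\ge1/h$. For $v\le1/h$, the bound $f(0)\le Mh$ gives
$$\psi(v)\le M(2-hv)\le\gamma/v.$$
So $\psi\le2M$, and $J(s)\le\gamma/s$ for all $s>0$.

Fix $\varepsilon>0$. Lemma 2 is applied to the function $\psi(v/K)$ with $\lambda=(1+\varepsilon)K\gamma$. For $s\ge1/\varepsilon$, condition (8) holds because
$$J(s/K)\le K\gamma/s\le\lambda/(1+s)\le\lambda\ln(1+1/s).$$
For large $K$ and all $v\le1/\varepsilon$, one has $\psi(v/K)\le2M\le\lambda/(1+v)$. Integration then extends (8) to smaller $s$.

The coefficients of Lemma 2 are $c_k=\psi^*(K\pi_k)$, where $\psi^*(a)=\inf_{v>0}(\psi(v)+av)$. This function is nonnegative and concave, so it is continuous for $a>0$, and $\psi^*(0)=0$. As $\omega$ is nonincreasing, $\psi^*(f(z))=M(\Gamma(z)+g(z)/h)$. By (11) and Fatou's lemma,
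$$\liminf_{K\to\infty}\frac1K\sum_kc_k\ge\int_0^\infty M\left(\Gamma(z)+\frac{g(z)}h\right)dz=2\gamma.$$
Thus $\liminf C^*/K\ge(1-\varepsilon)\gamma$ for every $\varepsilon>0$. Together with $C^*\le R$, this proves the theorem. ■

Numerically, $\gamma(1,1)\approx1.544$, which is the known constant of [5], [6]. Two further values are $\gamma(2,1)\approx1.094$ and $\gamma(1,1/2)\approx5.89$. The bound $4/(mp)$ derived from [11] gives $2$ and $8$ in these two cases.

## VI. Conclusion

The bound $4K\min_OT_O$ has been strengthened to $D(K,p)\min_OT_O^{(p)}$, which is never worse for $p\ge4/5$ and can be finite when all $T_O$ are infinite. Among deterministic strategies that observe only success or failure, the factor $D(K,p)$ is the best possible for every $K\ge2$ and every $p$.

Randomized exponential restarts are optimal for $m=1$ exactly when $p\ge p_K$. For every fixed $m$ and $p$, they are asymptotically optimal as $K$ grows.

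Three values are not determined here: the exact randomized factor for $m=1$ and $p<p_K$, the exact randomized factor for $m\ge2$ and finite $K$, and the optimal deterministic factor for $m\ge2$.
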